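# WHEN A DERIVATIVE IS WORTH ITS PRICE IN UNIVARIATE MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose that a function value costs 1 and that the derivative at a point already evaluated costs a further $c$. For every $c>0$, we determine the best order of convergence per unit cost among all deterministic algorithms that minimize a function with positive second derivative on an interval. This is done for $C^\infty$ functions, where there are three regimes, and for $C^4$ functions, where there are five. At intermediate prices it is best to request the derivative at some points and not at others. The Hermite cubic iteration is optimal for $C^4$ functions precisely when $c\le 0.7095\ldots$

## 1. INTRODUCTION

Hager's Cubic Algorithm [1] converges quadratically to a nondegenerate minimizer of a $C^4$ function, using one value and one derivative per iteration. Its companion [2] uses values alone, and the advice in [1] is to prefer the first scheme when derivatives are cheap enough. We ask how cheap they must be, and whether one should choose between the two kinds of scheme at all. A mixture of the two turns out to be better than either for a range of prices, and we find the best mixture.

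For $4\le s\le\infty$, let $\mathcal F_s$ consist of the $f\in C^s[0,1]$ with $f''>0$ and $f'(0)<0<f'(1)$, and let $\alpha$ denote the minimizer. An *algorithm* is any deterministic rule that makes an infinite sequence of distinct requests and reports an estimate of $\alpha$ after each one. It may request a value $f(x)$ at cost 1. At cost $c>0$, it may request $f'(x)$ at any point whose value it already has. Thus a derivative presupposes the value, as in reverse mode differentiation. Arithmetic is exact and free, and memory is unlimited.

Let $T(f,\epsilon)$ be the cost incurred when an estimate first comes within $\epsilon$ of $\alpha$. The *efficiency* of the algorithm on $\mathcal F_s$ is

$$\inf_{f\in\mathcal F_s}\ \liminf_{\epsilon\to0}\ \big(\log(1/\epsilon)\big)^{1/T(f,\epsilon)} .$$

For an iteration of order $\lambda$ and cost $\kappa$ per step, this is the usual index $\lambda^{1/\kappa}$. Let $E_s(c)$ be the supremum of the efficiency over all algorithms. We prove that

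$$E_\infty(c)=\max\Big\{(1+\sqrt2)^{\frac1{1+c}},\ \ 4^{\frac1{2+c}},\ \ \frac{1+\sqrt5}2\Big\} \tag{1}$$

and

$$E_4(c)=\max\Big\{2^{\frac1{1+c}},\ \ 3^{\frac1{2+c}},\ \ (63+14\sqrt{21})^{\frac1{10+3c}},\ \ (31+3\sqrt{106})^{\frac1{9+2c}},\ \ \psi\Big\}, \tag{2}$$

where $\psi=1.46557\ldots$ is the real root of $\psi^3=\psi^2+1$. Every term is the largest on some interval of prices. The first and last terms belong to interpolation schemes that always, or never, use the derivative. The other terms belong to mixed schemes, which deliberately evaluate $f$ beyond the estimated minimizer. Section 2 gives the simplest of these. Sections 3 and 4 reduce the problem to the growth of compositions of three piecewise linear maps, and Sections 5 and 6 compute this growth.

The orders of the pure schemes are classical. Tamir [3, 4] showed that they increase to $(1+\sqrt5)/2$ and $1+\sqrt2$ with the degree of the interpolant, and Barzilai and Ben-Tal [5] extended the analysis to other interpolants. Cassel [6] obtains the same orders with barycentric formulas. He notes that the comparison depends on the price of derivatives, but leaves mixed data aside. Placing a point so that an error term cancels is an idea from root finding, due to Jarratt [7]. Our overshoot is closest to Kacewicz's choice of a limit of integration [8], since a difference of values of $f$ is an integral of $f'$.

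Brent, Winograd and Wolfe [9] bounded the order of root-finding methods with memory that use a fixed number of derivatives at each point. We borrow their technique of perturbing the function without changing past data. For root finding without memory, Colbrook [10] has proved the Kung–Traub conjecture, and Castro Marín [11] treats separate budgets of values and derivatives. As in [10], our adversary keeps the solution away from finitely many points at which a cancellation could occur. The invariant polygons of Section 6 follow the method of Guglielmi and Protasov [12] for joint spectral radii. To our knowledge, the mixed terms in (1) and (2), and the optimality of these formulas over all ways of mixing, are new.

## 2. THE OVERSHOOT STEP

A point at which both $f$ and $f'$ are interpolated is listed twice among the nodes. Throughout, $C$ denotes a constant that may change from line to line.

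**Lemma 1**

Let $4\le s<\infty$ and $f\in C^s(J)$. Let $H$ be the polynomial of degree less than $s$ that interpolates $f$ at $z_1,\dots,z_s\in J$, and put $\omega(x)=\prod_{i<s}(x-z_i)$. Then for $x\in J$,

$$|f'(x)-H'(x)|\le \frac{\max_J|f^{(s)}|}{s!}\big(|\omega(x)|+|x-z_s|\,|\omega'(x)|\big).$$

*Proof.* With the divided difference $g(x)=f[z_1,\dots,z_{s-1},x]$, we have $f-H=(g-g(z_s))\,\omega$. Differentiate, and note that $g'(x)=f[z_1,\dots,z_{s-1},x,x]$ is bounded by $\max_J|f^{(s)}|/s!$. □

Suppose that $J$ is a short interval containing a point $\alpha$ with $f'(\alpha)=0<f''(\alpha)$. Rolle's theorem gives $H''\ge f''(\alpha)/2$ on $J$. Hence the minimizer $\gamma$ of $H$ on $J$ satisfies

$$|\gamma-\alpha|\le C\big(|\omega(\alpha)|+|\alpha-z_s|\,|\omega'(\alpha)|\big). \tag{3}$$

When each node is much closer to $\alpha$ than its predecessor, the second term dominates. It can be reduced by choosing the newest node so that $\omega'$ vanishes at the current estimate of $\alpha$. As in [1], let $\mathrm{cubic}(a,b)$ be the local minimizer of the cubic that matches $f$ and $f'$ at $a$ and $b$.

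**Overshoot Algorithm**

*Step 1.* Stop if $f'(a_k)=0$. Otherwise set $b_k=\mathrm{cubic}(a_k,a_{k-1})$ and evaluate $f$, but not $f'$, at $y_k=a_k+\frac32(b_k-a_k)$.

*Step 2.* Let $a_{k+1}$ be the local minimizer of the cubic that matches $f(a_k)$, $f'(a_k)$, $f(y_k)$ and $f(a_{k-1})$. Evaluate $f$ and $f'$ at $a_{k+1}$, increase $k$, and return to step 1.

**Theorem 1**

Suppose that $f$ is $C^4$ near $\alpha$ and $f'(\alpha)=0<f''(\alpha)$. Put $d_k=|a_k-\alpha|$. If $d_0$ is sufficiently small and $d_1\le d_0/2$, then the Overshoot Algorithm either stops at $\alpha$ or converges with root order at least 3.

*Proof.* Assume that $0<d_k\le d_{k-1}/2$. By (3), $|b_k-\alpha|\le Cd_kd_{k-1}^2$. Since $y_k-\alpha=-\frac12(a_k-\alpha)+\frac32(b_k-\alpha)$, we have $|y_k-\alpha|<d_k$, so step 2 is well defined. In that step,

$$\omega(x)=(x-a_k)^2(x-y_k),\qquad \omega'(x)=3(x-a_k)(x-b_k).$$

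Thus (3) gives $d_{k+1}\le C(d_k^3+d_k^2d_{k-1}^3)$, and in particular $d_{k+1}\le d_k/2$. Choose a small $q>0$ with $C(q^2+q^4)\le1$. If $d_0\le q/8$, induction yields $d_k\le q\,2^{-3^k}$. □

## 3. SCHEDULES

We now keep track of exponents only. A *state* is a vector $Y=(u;e_1,\dots,e_{s-1})$ with

$$u\ge e_1\ge\dots\ge e_{s-1}\ge0,\qquad u\le\Omega:=e_1+\dots+e_{s-1}.$$

It describes an estimate with error about $\theta^u$ and nodes at distances about $\theta^{e_i}$ from $\alpha$, for a small $\theta$. There are three moves. The move $F$ evaluates $f$ at the estimate, $G$ evaluates $f$ and $f'$ there, and $S$ evaluates $f$ at an overshoot point. Writing maps on the right, define

$$\begin{aligned}
YF&=(\Omega;\ u,e_1,\dots,e_{s-2}),\\
YG&=(u+e_1+\dots+e_{s-2};\ u,u,e_1,\dots,e_{s-3}),\\
YS&=(\min\{u+\Omega-e_1,\ 2e_1+e_2+\dots+e_{s-2}\};\ e_1,e_1,e_2,\dots,e_{s-2}).
\end{aligned}\tag{4}$$

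For $s=\infty$, the $e_i$ form a sequence with finitely many nonzero terms, and no term is dropped. The three maps take states to states, preserve the componentwise order, and are positively homogeneous. None of them decreases $u$ or $e_1$. We write $u(Y)$ for the first entry of $Y$.

A *schedule* is a word formed by concatenating copies of $F$, $G$ and $SG$. Its cost is its length plus $c$ times the number of letters $G$. For finite $s$, a schedule $w$ has *order* $\lambda$ if $Yw=\lambda Y$ for some state $Y$ with positive entries.

The following algorithm realizes a schedule. It offsets its points slightly, so that their distances from $\alpha$ are known up to constant factors. We take $\theta=1/(100s)$ and initially $r=1$. The nodes $z_1,z_2,\dots$ of the current run are listed newest first, and data already known are reused.

**Schedule Algorithm**

*Step 1.* Halve $r$. Bisect on the sign of $f'$ until a point $\gamma$ is known to lie within $r\theta^2/10$ of $\alpha$. Set $J=[\gamma-r,\gamma+r]$, and repeat this step if $J\not\subset[0,1]$. Start a new run by evaluating $f$ at $s-1$ distinct points of $[\gamma+r\theta,\gamma+\frac32r\theta]$. Set $Y=(2;1,\dots,1)$ and go to the beginning of the word $Gwww\cdots$.

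*Step 2.* Read the next letter, and let $Y'=(u';e_1',\dots)$ be the image of $Y$ under it. Set

$$x=\gamma+r\theta^u\quad\text{for }F\text{ or }G,\qquad x=\gamma-\Big(\sum_{i\le s-2}\frac1{z_i-\gamma}\Big)^{-1}\quad\text{for }S.$$

Evaluate $f(x)$, and also $f'(x)$ if the letter is $G$. Let $H$ interpolate at the $s$ newest nodes, and let $\gamma'$ minimize $H$ on $J$.

*Step 3.* Return to step 1 if step 2 was undefined, if $x$ was outside $J$ or already a node, or if one of the conditions

$$|x-\gamma|\le3r\theta^{e_1'},\qquad|\gamma'-\gamma|\le r\theta^u/5,\qquad H'(\gamma')=0$$

fails. Otherwise replace $\gamma$ and $Y$ by $\gamma'$ and $Y'$, report $\gamma$, and return to step 2.

**Theorem 2**

Let $4\le s<\infty$, and let $w$ be a schedule of order $\lambda>1$ and cost $\kappa$. For every $f\in\mathcal F_s$, the Schedule Algorithm has

$$T(f,\epsilon)\le\frac{\kappa}{\log\lambda}\log\log\frac1\epsilon+O(1).$$

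In particular, $E_s(c)\ge\lambda^{1/\kappa}$.

*Proof.* The states that occur have positive integer entries. By induction from (4), $u>e_1$ always, and $u<\Omega$ except possibly just after $S$. Here we use that $F$ never follows $S$.

We claim that if $r$ is small enough, the run is never abandoned and maintains

$$|\gamma-\alpha|\le r\theta^u/10,\qquad r\theta^{e_i}/3\le|z_i-\alpha|\le2r\theta^{e_i}\quad(i<s). \tag{5}$$

These inequalities hold initially. For $F$ or $G$, we have $0.9\le(x-\alpha)/(r\theta^u)\le1.1$, as required.

For $S$, put $\ell=r\theta^{e_1}$. The preceding letter placed a single or double node between $\alpha+0.9\ell$ and $\alpha+1.1\ell$. The other nodes in the sum are at distance at least $\ell/(3\theta)$ from $\alpha$, while $|\gamma-\alpha|\le\theta\ell/10$. The sum therefore lies between $0.8/\ell$ and $2.3/\ell$, and $\ell/3\le\alpha-x\le2\ell$. In all cases $x$ is a new node and the second part of (5) persists.

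Let $e_s'$ be the exponent of the oldest node used by $H$. For $F$ and $G$, (3) gives

$$|\gamma'-\alpha|\le Cr^{s-1}\theta^{e_2'+\dots+e_s'}=Cr^{s-1}\theta^{u'}.$$

For $S$, the choice of $x$ makes $\omega'(\gamma)=0$. Bounding $\omega''$ between $\gamma$ and $\alpha$, we obtain

$$|\alpha-z_s|\,|\omega'(\alpha)|\le Cr^{s-1}\theta^{u+e_3'+\dots+e_s'},\qquad|\omega(\alpha)|\le Cr^{s-1}\theta^{e_1'+\dots+e_{s-1}'}.$$

These exponents are the two terms of the minimum in (4), so again $|\gamma'-\alpha|\le Cr^{s-1}\theta^{u'}$. When $Cr^{s-2}\le1/10$, (5) is restored and the tests in step 3 are passed. This proves the claim.

Consequently some run is never abandoned, although its $r$ need not be small. By monotonicity and homogeneity, $u\ge\lambda^k/C$ after $k$ repetitions of $w$. The second test shows that $\gamma$ tends to a limit $\gamma^*$, with error $O(\theta^{\lambda^k/C})$. The first test shows that the nodes tend to $\gamma^*$. The third test and Lemma 1 give $f'(\gamma^*)=0$, so $\gamma^*=\alpha$. □

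## 4. A BOUND FOR ARBITRARY ALGORITHMS

An arbitrary algorithm can place its points anywhere, and it can postpone a derivative request as long as it likes. We show that it still cannot improve on the three moves.

Consider distinct points $x_1,\dots,x_n\in[0,1]$ with multiplicities $m\in\{1,2\}^n$, and a point $\beta\in[0,1]$ different from them. List the distances from $\beta$ to the nodes, with multiplicity, as $d_1\le d_2\le\cdots$, and continue the list with ones. Define

$$L_m(\beta)=\sum_i\frac{m_i}{\beta-x_i},\qquad\Delta_m(\beta)=d_1\cdots d_{s-1}\big(1+d_s|L_m(\beta)|\big).$$

When $s=\infty$, the product includes all the $d_i$, and $d_s=1$. Let $\|\cdot\|$ be the $C^s[0,1]$ norm for finite $s$. For $s=\infty$, let it be the maximum modulus on the complex disk $|x|\le2$.

**Lemma 2**

There is a function $h$ that vanishes to order at least $m_i$ at each $x_i$, with $\|h\|\le C^{n+1}$ and $|h'(\beta)|\ge\Delta_m(\beta)$. The constant depends only on $s$, and $h$ is a real polynomial when $s=\infty$.

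*Proof.* For $s=\infty$, take $h=(x-\beta\pm1)\prod(x-x_i)^{m_i}$ with the appropriate sign.

For finite $s$, let $\omega$ be the monic polynomial whose zeros are the $s-1$ nearest nodes, or all the nodes if there are fewer. Fix a smooth function $\chi$, supported in $(-1,1)$ and equal to 1 near 0. Put

$$h_0(x)=\omega(x)\,(x-\beta\pm d_s)\,\chi\big((x-\beta)/d_s\big).$$

It vanishes as required, and rescaling by $d_s$ shows that $\|h_0\|\le C$. With the appropriate sign,

$$|h_0'(\beta)|=d_1\cdots d_{s-1}\big(1+d_s|\omega'(\beta)/\omega(\beta)|\big).$$

Since $d_s|L_m(\beta)-\omega'(\beta)/\omega(\beta)|\le2n$, we can take $h=(2n+1)h_0$. □

**Theorem 3**

Let $4\le s\le\infty$, and let $Y$ be a state with $e_1\ge1$. For every algorithm there are a constant $K$ and a function $f\in\mathcal F_s$, analytic if $s=\infty$, with the following property. Whenever the algorithm has requested $N$ values and $M$ derivatives of $f$, the error in its estimate is at least

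$$\exp\big(-K(N+1)^3\,u(Yw)\big)$$

for some word $w$ of length $N$ in $F,G,S$ that contains $G$ exactly $M$ times.

*Proof.* We construct functions $f_k$ and nested closed intervals $J_k$, starting from $f_0=(x-\frac12)^2/2$ and $J_0=[\frac14,\frac34]$. The function $f_k$ supplies the first $k$ answers, and its minimizer $\beta_k$ is the center of $J_k$.

Let $x_1,\dots,x_n$ be the points in the first $k$ requests, so that $n\le k\le2n$. We require $J_k$ to be at distance at least $|J_k|$ from the following *forbidden points* of stage $k$: the $x_i$, the first $k-1$ estimates, and the zeros of $L_m$ for every $m\in\{1,2\}^n$.

The first $k$ answers determine estimate $k$ and request $k+1$. Hence they determine the forbidden points of stage $k+1$, of which there are at most $C^{k+1}$. Consider the patterns $m$ with $m_i=2$ wherever $f'(x_i)$ is among the first $k$ requests. Choose one that maximizes $\delta_k=\min_{J_k}\Delta_m$, and put

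$$\eta=A^{-k-1}\min\{|J_k|,\delta_k\},$$

where $A$ is a large constant. The interval of length $\eta$ centered at $\beta_k$ contains an open interval of length at least $\eta/(C^{k+1}+1)$ that is free of forbidden points. Let $J_{k+1}$ be its closed middle third. With $h$ given by Lemma 2 at the center $\beta_{k+1}$, set

$$f_{k+1}=f_k-\frac{f_k'(\beta_{k+1})}{h'(\beta_{k+1})}\,h .$$

The first $k$ answers are unchanged, and $f_{k+1}'(\beta_{k+1})=0$. If $\frac12\le f_k''\le2$, the correction has norm at most $2(C/A)^{k+1}$. For large $A$, these bounds on $f_k''$ therefore persist, and the $f_k$ converge in norm to some $f\in\mathcal F_s$. This function gives the same answers, and its minimizer $\alpha$ lies in every $J_k$.

Now fix a time $k^*$ at which $N$ values and $M$ derivatives have been requested. Let $m\in\{1,2\}^N$ record the derivatives requested *by that time*. For $n\le N$, let $I_n$ be the interval $J_k$ for which request $k$ is the value $f(x_n)$. Put $I_{N+1}=J_{k^*+1}$ and $U_n=-\log|I_{n+1}|$. The error at time $k^*$ is at least $e^{-U_N}$.

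Write $\Delta$ and $L$ for the functions associated with $(m_1,\dots,m_n)$. At most $n+1$ stages separate $I_n$ from $I_{n+1}$, and this pattern is a candidate at each of them. Hence

$$U_n\le\max\Big\{U_{n-1},\ \max_{I_n}(-\log\Delta)\Big\}+O(n^2). \tag{6}$$

The implied constants here and below do not depend on $k^*$.

Let $D_1\ge D_2\ge\cdots$ list the numbers $-\log|x_i-\alpha|$ for $i\le n$, with multiplicities $m_i$, followed by zeros. Distances to the nodes vary by at most a factor 2 over $I_n$. Up to an additive $O(n)$, the function $-\log\Delta$ is bounded on $I_n$ by each of

(a) $D_1+\dots+D_{s-1}$;

(b) $U_{n-1}+D_3+\dots+D_s$;

(c) $D_2+\dots+D_s$, provided $D_1\ge D_2+\log16n$.

Bound (a) is immediate. For (b), $L$ has no zero or pole at distance less than $|I_n|$ from a point $\beta\in I_n$. On that neighborhood $-L'\ge1/(4d_1^2)$, so $|L(\beta)|\ge|I_n|/(4d_1^2)$. Under the hypothesis of (c), $d_2\ge4nd_1$, and so $|L(\beta)|\ge1/(2d_1)$.

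Put $X_n=(U_n;D_1,\dots,D_{s-1})$, and suppose that $X_{n-1}\le Z$ for a state $Z=(u;e_1,\dots)$. The new number $D=-\log|x_n-\alpha|$ satisfies $D\le U_{n-1}\le u$. Inserting $m_n$ copies of it in the list leaves the entry in position $i+m_n$ no larger than $e_i$. We choose the $n$th letter $w_n$ as follows.

- If $m_n=2$, take $w_n=G$ and use (b).
- If $m_n=1$ and $D$ exceeds the previous largest entry by at least $\log16n$, take $w_n=F$ and use (c).
- Otherwise take $w_n=S$. The new largest entry is at most $e_1+\log16n$, and we use both (a) and (b).

Since no move decreases $u$, (4) and (6) give $X_n\le Zw_n$ in each case, apart from an error $O(n^2)$ in the first two entries. The first two entries of $Yw_1\cdots w_n$ are at least 1, and $(n+1)^3-n^3\ge3n^2$. For large $K$, induction therefore gives $X_n\le K(n+1)^3\,Yw_1\cdots w_n$. Take $n=N$. □

Fix $Y$ as in the theorem. Call a pair $(\mu,\nu)$ *admissible* if there is a constant $C$ such that

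$$u(Yw)\le C\mu^{N-M}\nu^M$$

for every word $w$ of length $N$ with $M$ letters $G$. Admissibility is preserved by increasing $\mu$ or $\nu$, and by taking weighted geometric means of pairs.

**Corollary 1**

If $E>1$ and $(E,E^{1+c})$ is admissible, then $E_s(c)\le E$.

*Proof.* For the function of Theorem 3, the cost $T=N+cM$ of reaching accuracy $\epsilon$ satisfies $\log(1/\epsilon)\le C(T+1)^3E^T$. □

## 5. INFINITELY DIFFERENTIABLE FUNCTIONS

Write $\varphi=(1+\sqrt5)/2$ and $\sigma=1+\sqrt2$. Mixing will pay because $\varphi\sigma=3.906\ldots<4$.

**Theorem 4**

Formula (1) holds for every $c>0$. Its upper bound holds even if $f$ is required to be analytic.

*Proof.* For the lower bound, apply Theorem 2 with $s$ large. The following states have $u=1$, and direct substitution in (4) verifies each claim.

- If $e_i=\lambda^{-i}$ and $\lambda=\sum_{i=1}^{s-1}\lambda^{-i}$, then $YF=\lambda Y$.
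- If $s=2k+2$, the $e_i$ run through $\lambda^{-1},\lambda^{-2},\dots$ with each term taken twice, and $\lambda=1+2\sum_{i=1}^k\lambda^{-i}$, then $YG=\lambda Y$.
- If $s=3k+1$, each term is taken three times, and $1=3\sum_{i=1}^k\lambda^{-i}$, then $YGS=\lambda Y$. Here both terms of the minimum equal $4-3\lambda^{-k}=\lambda$.

As $s$ increases, these orders of $F$, $G$ and $SG$ tend to $\varphi$, $\sigma$ and 4.

For the upper bound, take $s=\infty$ and $Y=(1;1,0,\dots)$. We show that $(\mu,\nu)$ is admissible whenever

$$\mu\nu=4,\qquad\mu\ge\varphi,\qquad\nu\ge\sigma. \tag{7}$$

This suffices by Corollary 1. Indeed, if $E$ is the right side of (1), then $(E,E^{1+c})$ dominates a pair satisfying (7).

By induction, every state reached from $Y$ has $\Omega-u\le e_1\le u$, and hence $u\le\Omega\le2u$. The move $G$ sends $(u,\Omega)$ to $(\Omega+u,\Omega+2u)$. The other two moves have the form

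$$(u,\Omega)\mapsto\big(\Omega+\min\{u-t,t\},\ \Omega+t\big),\qquad\Omega-u\le t\le u, \tag{8}$$

with $t=u$ for $F$ and $t=e_1$ for $S$. Define the convex function

$$V(u,\Omega)=\max\Big\{\frac{(\nu-2)\Omega+(3-\nu)u}{\nu},\ \frac{(2-\mu)\Omega+(2\mu-3)u}{\mu}\Big\}.$$

Since $1/\mu+1/\nu\ge1$, it is linear on either side of the ray $2\Omega=3u$, with

$$V(1,1)=1/\nu,\qquad V(2,3)=1,\qquad V(1,2)=1/\mu .$$

The images of these three points under $G$ have $V$ equal to $1$, $2+1/\nu$ and $1+1/\nu$. By (7), $2+1/\nu\le\nu$ and $1+1/\nu\le\sqrt2<\nu^2/4=\nu/\mu$. By convexity, $G$ multiplies $V$ by at most $\nu$.

For (8), normalize $u=2$. The pairs $(\Omega,t)$ fill a triangle. The lines $t=1$ and $\Omega=3$ cut it into pieces on which both $V$ and the map (8) are affine. By convexity, it is enough to examine the six vertices of these pieces.

| $(\Omega,t)$ | $(2,0)$ | $(2,1)$ | $(2,2)$ | $(3,1)$ | $(3,2)$ | $(4,2)$ |
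|---|---|---|---|---|---|---|
| new $(u,\Omega)$ | $(2,2)$ | $(3,3)$ | $(2,4)$ | $(4,4)$ | $(3,5)$ | $(4,6)$ |
| new $V$ / old $V$ | $1$ | $3/2$ | $\nu/\mu$ | $4/\nu$ | $1+1/\mu$ | $\mu$ |

Each ratio is at most $\mu$, by (7) and the inequality $\varphi^3>4$. Since $u\le\nu V$, the pair $(\mu,\nu)$ is admissible. □

## 6. FUNCTIONS WITH FOUR DERIVATIVES

Now let $s=4$ and write states as $(u;x,y,z)$. Say that $Y\preceq Y'$ if each of the four quantities $u$, $x$, $x+y$, $y+z$ is no larger for $Y$ than for $Y'$. The moves send these quantities to

$$\begin{aligned}
F:&\quad\big(x+(y+z),\ u,\ u+x,\ x+y\big),\\
G:&\quad\big(u+(x+y),\ u,\ 2u,\ u+x\big),\\
S:&\quad\big(\min\{u+(y+z),\,x+(x+y)\},\ x,\ 2x,\ x+y\big),
\end{aligned}$$

so they preserve $\preceq$. Call a state *plain* if $u\le y+2z$. Every image under $F$ or $G$ is plain. The next lemma shows that an overshoot is useful only just before a derivative.

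**Lemma 3**

If $Y$ is plain and $w$ is a word in $F$ and $S$, then $YwG\preceq Yw'G$ for a word $w'$ of the same length having the form $F^j$ or $F^jS$.

*Proof.* Put $v=\min\{u+y+z,2x+y\}$. From (4),

$$\begin{aligned}
YSS&=(v_0;x,x,x), & YFS&=(\min\{2x+2y+z,2u+x\};u,u,x),\\
YSFF&=(v+2x;2x+y,v,x), & YFFF&=(u+x+\Omega;u+x+y,\Omega,u),\\
YSFG&=(v+3x+y;2x+y,2x+y,v), & YFFG&=(2u+x+y+\Omega;u+x+y,u+x+y,\Omega),\\
YSFSG&=(v_1+2v;v_1,v_1,v), & YFFSG&=(v_2+2\Omega;v_2,v_2,\Omega).
\end{aligned}$$

Here $v_0\le3x$ and $v_1\le4x+y$. Since $Y$ is plain,

$$v_2=\min\{2u+2x+y,\ u+2\Omega\}=2u+2x+y. \tag{9}$$

The inequalities $v+x\le u+\Omega$ and $x\le u\le y+2z$ show that, in each row, the left state is $\preceq$ the right one.

Replace the leftmost $SS$ in $wG$ by $FS$ until none remains. Every $S$ then acts on a plain state. The rightmost $S$ that is followed by $F$ begins one of the words $SFF$, $SFG$, $SFSG$, and so it can be replaced by $F$. Repeating this proves the lemma. □

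The remaining blocks act on a family with two parameters. Let $\mathcal C$ be the cone $p/4\le q\le p/2$. For $(p,q)\in\mathcal C$, define the plain state

$$[p,q]=(X+2Z;X,X,Z),\qquad X=\tfrac12(p+q),\quad Z=\tfrac12(p-q).$$

Define matrices, acting on the column $(p,q)$, by

$$B_0=\begin{pmatrix}2&2\\1&1\end{pmatrix},\quad B_1=\begin{pmatrix}4&1\\1&2\end{pmatrix},\quad B_2=\begin{pmatrix}6&1\\3&0\end{pmatrix},\quad B_3=\begin{pmatrix}9&1\\4&0\end{pmatrix},\quad B_4=\begin{pmatrix}13&2\\6&1\end{pmatrix},$$

and $B_j=B_{j-2}+B_{j-3}+B_{j-4}$ for $j\ge5$.

**Lemma 4**

For $(p,q)\in\mathcal C$,

$$[p,q]G=[2p,p-q],\qquad[p,q]FG\preceq[3p,p],\qquad[p,q]F^jSG=[B_j(p,q)]\quad(j\ge0).$$

All the new pairs lie in $\mathcal C$. Moreover, $[p,q]F^{j+1}G\preceq[p,q]F^jSG$ for $j\ge1$.

*Proof.* The first formula is immediate. The second follows from $[p,q]FG=(4X+3Z;2X+Z,2X+Z,X+2Z)$.

Put $a_0=Z$, $a_1=a_2=X$, $a_3=X+2Z$ and $a_{j+4}=a_{j+2}+a_{j+1}+a_j$. Then $[p,q]F^j=(a_{j+3};a_{j+2},a_{j+1},a_j)$. A further $SG$ produces $(X'+2Z';X',X',Z')$, where

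$$X'=\min\{a_{j+3}+a_{j+1}+a_j,\ 2a_{j+2}+a_{j+1}\},\qquad Z'=a_{j+2}.$$

Since $X\le3Z$ on $\mathcal C$, the second term gives the minimum for $j=0$, and the first gives it for $j=1$. For $j\ge2$, the first gives it by (9). Thus for $j=0,\dots,4$, the pair $(X',Z')$ equals

$$(3X,X),\quad(4X+Z,X+2Z),\quad(5X+4Z,2X+Z),\quad(7X+6Z,3X+2Z),\quad(11X+8Z,4X+3Z).$$

These are the matrices $B_j$ in the coordinates $(p,q)$, and the recurrence for $a_j$ gives the rest. Invariance of $\mathcal C$ is checked on its two boundary rays.

Finally, at any state where the first term gives the minimum in $S$, the images under $FG$ and $SG$ are

$$(u+x+\Omega;\Omega,\Omega,u)\preceq(u+x+\Omega;\ u+y+z,\ u+y+z,\ x).\qquad\square$$

Two longer schedules now enter:

$$R=FSG\,FSG\,FFSG,\qquad P=FSG\,FFFFSG.$$

The matrix $B_2B_1^2$ has trace 126 and determinant $-147$. The matrix $B_4B_1$ has trace 62 and determinant 7. Their Perron vectors lie in $\mathcal C$, so $R$ and $P$ have orders

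$$\lambda_R=63+14\sqrt{21},\qquad\lambda_P=31+3\sqrt{106}.$$

**Theorem 5**

Formula (2) holds for every $c>0$. The supremum is attained by the Schedule Algorithm with one of the schedules $G$, $SG$, $R$, $P$, $F$.

*Proof.* The schedules $G$, $SG$ and $F$ have orders 2, 3 and $\psi$, by the first part of the proof of Theorem 4 with $s=4$. Theorem 2 therefore gives the lower bound.

Take $Y=[4,2]$. By Corollary 1, it remains to show that $(\mu,\nu)$ is admissible whenever

$$\nu\ge2,\qquad\mu\nu\ge3,\qquad\mu^7\nu^3\ge\lambda_R,\qquad\mu^7\nu^2\ge\lambda_P,\qquad\mu\ge\psi. \tag{10}$$

In the coordinates $(\log\mu,\log\nu)$, this is a convex region with four corners, at which consecutive inequalities become equalities. We label them I–IV, with $\mu=1.5$, $1.4731\ldots$, $1.4675\ldots$ and $1.4655\ldots$, respectively. It suffices to treat these corners.

Append a $G$ to the given word, and split the result into blocks that each end in their only $G$. Put $W_j=\mu^{j+1}\nu$ and $\hat B_j=B_j/W_j$. By Lemmas 3 and 4, it is enough to show that $(4,2)$ remains bounded under arbitrary compositions of

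$$(p,q)\mapsto\frac{(2p,\,p-q)}{\nu},\qquad(p,q)\mapsto\frac{(3p,\,p)}{W_0},\qquad\hat B_0,\ \hat B_1,\ \hat B_2,\ \dots \tag{11}$$

We seek a bounded convex set $\mathcal K\subset\mathcal C$ that is invariant under (11) and contains both 0 and a positive multiple of $(4,2)$. For $j\ge5$,

$$\hat B_j=\mu^{-2}\hat B_{j-2}+\mu^{-3}\hat B_{j-3}+\mu^{-4}\hat B_{j-4},$$

and the coefficients sum to at most 1 because $\mu\ge\psi$. Hence only the first seven maps in (11) need to be checked.

At corner I, $(\mu,\nu)=(\frac32,2)$. Before normalization, the seven maps multiply $p$ by at most $2,3,3,4.5,6.5,9.5,14$. Their normalizing factors are $2,3,3,4.5,6.75,10.125,15.1875$. Thus $\mathcal K=\mathcal C\cap\{p\le1\}$ is invariant. Invariant polygons for the other three corners are given in the Appendix. □

**Corollary 2**

The Cubic Algorithm of [1], with zero tolerance and a derivative evaluated at every point, has optimal efficiency on $\mathcal F_4$ if and only if

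$$c\le\frac{\log(4/3)}{\log(3/2)}=0.7095\ldots$$

*Proof.* By Theorems 1 and 2 of [1], it converges to $\alpha$ with root order at least 2 for every $f\in\mathcal F_4$. Its efficiency is therefore at least $2^{1/(1+c)}$. It always has $N-M\le1$, so Theorem 3 and the admissibility of $(\frac32,2)$ give the reverse inequality. The first term in (2) is the largest exactly in the stated range. □

## 7. COMPARISONS

Table 1 lists the regimes. For $\mathcal F_\infty$, the orders are limits as the degree of the interpolant increases.

**Table 1.** Optimal schedules, with breakpoints rounded to four places

| Class | Price $c$ | Schedule | Values | Derivatives | Order |
|---|---|---|---|---|---|
| $\mathcal F_\infty$ | up to 0.7456 | $G$ | 1 | 1 | $1+\sqrt2$ |
| | 0.7456 to 0.8808 | $SG$ | 2 | 1 | 4 |
| | above 0.8808 | $F$ | 1 | 0 | $\varphi$ |
| $\mathcal F_4$ | up to 0.7095 | $G$ | 1 | 1 | 2 |
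| | 0.7095 to 0.8359 | $SG$ | 2 | 1 | 3 |
| | 0.8359 to 0.8773 | $R$ | 10 | 3 | 127.156… |
| | 0.8773 to 0.8962 | $P$ | 9 | 2 | 61.886… |
| | above 0.8962 | $F$ | 1 | 0 | $\psi$ |

The gain from mixing is modest. It reduces the asymptotic cost by at most about 2% relative to the better pure scheme. Since (1) and (2) cover all algorithms in our model, no other use of these data can gain more. In both classes, a derivative that costs 0.9 function values or more does not improve the optimal efficiency.

Theorems 2 and 3 also apply for $5\le s<\infty$, but we have not computed the growth rates there. We have not treated randomized algorithms, or derivatives obtained without the corresponding value.

## APPENDIX

*Invariant Polygons for Corners II–IV*

The normalizing factors at the three corners are given in Table 2.

**Table 2.** Constants at the corners of (10)

| Corner | $\nu$ | $W_0$ | $W_1$ | $W_2$ | $W_3$ | $W_4$ |
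|---|---|---|---|---|---|---|
| II | 2.0364696 | 3 | 4.4194129 | 6.5104035 | 9.5907204 | 14.128451 |
| III | 2.0546526 | 3.0152772 | 4.4250285 | 6.4938898 | 9.5300186 | 13.985648 |
| IV | 2.0643107 | 3.0253944 | 4.4339310 | 6.4982418 | 9.5236362 | 13.957567 |

Put

$$\rho=\Big(1,\frac{\lambda_R-120}{17}\Big),\qquad\pi=\Big(1,\frac{\lambda_P-58}{9}\Big),\qquad Q=(0.966,\,0.483).$$

The first two are the Perron vectors of

$$B_1^2B_2=\begin{pmatrix}120&17\\51&6\end{pmatrix}\qquad\text{and}\qquad B_1B_4=\begin{pmatrix}58&9\\25&4\end{pmatrix}.$$

At corners II and III, $W_1^2W_2=\lambda_R$, so $\hat B_1^2\hat B_2\rho=\rho$. At corners III and IV, $W_1W_4=\lambda_P$, so $\hat B_1\hat B_4\pi=\pi$.

For each corner, let $\mathcal K$ consist of the points of $\mathcal C$ that are componentwise no larger than some convex combination of the points in Table 3. This set is bounded and convex, and it contains 0 and $(0.8,0.4)$. The last three columns of the table bound the images of each listed point. An entry preceded by "=" is an exact equality, which follows from the definitions and the two identities above. Every other entry exceeds the image by more than $10^{-5}$ in both coordinates, so seven-digit arithmetic verifies it.

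**Table 3.** The polygons and bounds for their images

| Corner | Point | $(p,q)$ | $\hat B_1$ | $\hat B_2$ | $\hat B_4$ |
|---|---|---|---|---|---|
| II | $A_1=\rho$ | (1, 0.420945) | $=A_4$ | $=A_2$ | $A_2$ |
| | $A_2=\hat B_2A_1$ | (0.986259, 0.460801) | $=A_3$ | $A_2$ | $A_2$ |
| | $A_3=\hat B_1A_2$ | (0.996928, 0.431700) | $=A_1$ | $A_2$ | $A_2$ |
| | $A_4=\hat B_1A_1$ | (1.000347, 0.416772) | $A_1$ | $0.99A_2+0.01Q$ | $A_2$ |
| | $Q$ | (0.966, 0.483) | $A_2$ | $A_2$ | $A_2$ |
| III | $A_1=\rho$ | (1, 0.420945) | $A_1$ | $=A_2$ | $A_5$ |
| | $A_2=\hat B_2A_1$ | (0.988767, 0.461973) | $=A_3$ | $A_2$ | $A_5$ |
| | $A_3=\hat B_1A_2$ | (0.998195, 0.432249) | $=A_1$ | $0.8A_2+0.2A_5$ | $A_5$ |
| | $A_4=0.99844\,\pi$ | (0.998440, 0.431203) | $A_1$ | $0.8A_2+0.2A_5$ | $=A_5$ |
| | $A_5=\hat B_4A_4$ | (0.989738, 0.459174) | $=A_4$ | $A_2$ | $A_5$ |
| | $Q$ | (0.966, 0.483) | $A_2$ | $A_2$ | $A_5$ |
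| IV | $A_1=\pi$ | (1, 0.431877) | $A_1$ | $0.9A_2+0.1Q$ | $=A_2$ |
| | $A_2=\hat B_4A_1$ | (0.993279, 0.460816) | $=A_1$ | $A_2$ | $A_2$ |
| | $Q$ | (0.966, 0.483) | $A_2$ | $A_2$ | $A_2$ |

Since the matrices are nonnegative and preserve $\mathcal C$, the table shows that $\hat B_1$, $\hat B_2$ and $\hat B_4$ map $\mathcal K$ into itself. Four maps remain.

Every listed point satisfies $p+q\le0.483\,W_0$, so every point of $\hat B_0\mathcal K$ is bounded by $Q$.

Let $\bar p$ be the largest first coordinate on $\mathcal K$. On $\mathcal C$, the first two maps in (11) have images bounded by $p\,(1,\frac38)$. The point $\bar p\,(1,\frac38)$ is bounded by $A_4$ at corner II, and by $A_1$ at corners III and IV.

Finally, every point of $\hat B_3\mathcal K$ is bounded by $\bar p\,(9.5,4)/W_3\le(1,0.4201)\le A_1$.

Hence $\mathcal K$ is invariant under (11) at each corner, which completes the proof of Theorem 5.
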